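# Stable Coresets, Sharply: What Posterior Sampling Certifies About the Loss Landscape

Claude

*Autonomous unpublished manuscript*

## Abstract

A coreset is stable if its gradient stays close to the full gradient under random perturbations of the weights. Chang and Khanna (2025) state that mean squared gradient error $\epsilon$ forces the Hessians and Newton steps to agree up to $O(\sqrt\epsilon)$. Their theorem uses the exact expectation over perturbations and assumes that the Hessian difference is Lipschitz and positive definite.

We give the sharp form of this theorem under the Lipschitz assumption alone. First, for every rotation-invariant posterior, we determine all gradient and Hessian errors that a stable coreset can have, up to a universal constant. This shows precisely when the $\sqrt\epsilon$ bounds hold, gives the correct rates when they fail, and leads to an optimal posterior. Second, we replace the expectation by the $M$ perturbations used to select the coreset. For $m$ weighted points out of $n$ in dimension $d$, the squared errors grow by a factor of order $1+\min\{d,m\log(en/m)\}/M$ once $M\gtrsim\sqrt n$, and this factor is optimal.

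## 1 Introduction

Coreset methods reduce the cost of training by replacing the data with a small weighted subset. Matching the full gradient at the current weights (Mirzasoleiman et al., 2020) leaves the curvature of the subset's loss uncontrolled. Later methods therefore estimate Hessians during selection (Pooladzandi et al., 2022; Yang et al., 2023), at a cost in time and memory.

Chang and Khanna (2025) proposed a cheaper route: match gradients at Gaussian perturbations of the weights. Their loss-landscape theorem says that this also aligns Hessians and Newton steps. Two issues remain. The explicit estimates behind the theorem contain additive terms that its $O(\cdot)$ notation omits, and we show that some such term is unavoidable. Also, a selection algorithm sees only finitely many perturbations and optimizes against them, so a guarantee for the exact expectation does not apply to its output.

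Our contributions address both issues.

- **All attainable errors.** One spectral inequality describes the errors compatible with stability, and its converse holds up to a universal dilation (Theorem 3.2). For Gaussian posteriors this determines the worst-case gradient, Hessian and Newton-step errors in every parameter regime (Theorem 3.3).
- **The best posterior.** We find the optimal Hessian guarantee over all posteriors, at every order of smoothness (Theorem 3.4).
- **Finitely many samples.** We prove alignment simultaneously for all weighted coresets, with an optimal dependence on the number of samples (Theorems 3.5 and 4.1). With fewer samples, we bound the number of directions that can be misaligned (Theorem 3.6).

Related work is discussed in Appendix A.1, and the proofs follow it.

## 2 Background

Let $l=\frac1n\sum_{i=1}^n l_i$, where each $l_i:\mathbb R^d\to\mathbb R$ is $C^2$. A *coreset of size $m$* is a probability vector $\gamma$ with at most $m$ nonzero entries. Its loss is $l_\gamma=\sum_i\gamma_il_i$. Fix weights $\bar w$ and put
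$$g(x)=l_\gamma(\bar w+x)-l(\bar w+x),\qquad b=\nabla g(0),\qquad \mathcal E=\nabla^2g(0).$$
Order the eigenvalues of $\mathcal E$ so that $|\lambda_1|\ge\dots\ge|\lambda_d|$.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The positive constants $c,C$, and those implied by $\asymp$ and $\gtrsim$, are universal. Except in Theorem 3.4, our only regularity assumption is
$$\|\nabla^2g(x)-\nabla^2g(y)\|\le\rho|x-y|. \tag{H}$$
Every function $g$ satisfying (H) arises from a coreset, for any given $l$: take the two losses $l+g$ and $l-g$, and select the first.

Suppose $H=\nabla^2l(\bar w)$ has least singular value $\lambda_H>0$. Let $p=H^{-1}\nabla l(\bar w)$ be the Newton step, and define $p_\gamma$ in the same way for $l_\gamma$. If $\|\mathcal E\|\le\lambda_H/2$, then $p_\gamma-p=(I+H^{-1}\mathcal E)^{-1}H^{-1}(b-\mathcal Ep)$. Hence
$$\tfrac23\,|H^{-1}(b-\mathcal Ep)|\le|p_\gamma-p|\le\frac{2}{\lambda_H}\big(|b|+\|\mathcal E\|\,|p|\big). \tag{1}$$

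## 3 Posterior-Stable Coresets: Sharp Landscape Alignment

**Definition 3.1.** Let $\mu$ be a distribution on $\mathbb R^d$, called the posterior. A coreset is *$(\mu,\epsilon)$-stable* if $\mathbb E_{\delta\sim\mu}|\nabla g(\delta)|^2\le\epsilon$.

For $\mu=N(0,\sigma I)$ this is the definition of Chang and Khanna; as in their definition, $\sigma$ is the variance. Their stated conclusions are
$$\|\mathcal E\|=O(\sqrt\epsilon),\qquad \operatorname{tr}\mathcal E^2=O(\epsilon/\sigma),\qquad |p_\gamma-p|=O(\sqrt\epsilon).$$

With $R=|\delta|$, define
$$\Psi(b,\mathcal E)=\mathbb E\Big[\big(|b|-\tfrac12\rho R^2\big)_+^2+\frac{R^2}{d}\sum_{i=1}^d\big(|\lambda_i|-\rho R\big)_+^2\Big].$$

**Theorem 3.2 (Attainable errors).** There is a universal constant $C_0$ such that the following holds for all $d$, all $\rho,\epsilon>0$ and every rotation-invariant $\mu$.

1. Every $(\mu,\epsilon)$-stable coreset satisfying (H) has $\Psi(b,\mathcal E)\le\epsilon$.
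2. If a vector $b$ and a symmetric matrix $\mathcal E$ satisfy $\Psi(C_0b,C_0\mathcal E)\le\epsilon$, then they are the errors of some $(\mu,\epsilon)$-stable coreset satisfying (H).

**Discussion.** A perturbation of length $R$ detects eigenvalues above the scale $\rho R$ and can miss those below it. Since the theorem describes the whole set of attainable errors, it determines the worst case in every norm. We now evaluate it for Gaussians.

**Theorem 3.3 (Gaussian posterior).** Let $\mu=N(0,\sigma I)$ and $\rho,\epsilon>0$, and put
$$r_*=\sqrt{\sigma d}\,\min\Big\{1,\frac{\epsilon}{(\rho\sigma d)^2}\Big\}^{1/(d+4)}.$$
Take all suprema over $(\mu,\epsilon)$-stable coresets satisfying (H).

1. The worst-case gradient and Hessian errors are
$$\Omega_1:=\sup|b|\asymp\sqrt\epsilon+\rho r_*^2,\qquad \Omega_2:=\sup\|\mathcal E\|\asymp\sqrt{\epsilon/\sigma}+\rho r_*,$$
$$\sup\operatorname{tr}\mathcal E^2\asymp\epsilon/\sigma+d\rho^2r_*^2 .$$
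2. For every fixed full loss $l$ with $\lambda_H\ge2\Omega_2$,
$$\sup|p_\gamma-p|\asymp\frac{\Omega_1+\Omega_2|p|}{\lambda_H}.$$

**Discussion.** The bound $\operatorname{tr}\mathcal E^2=O(\epsilon/\sigma)$ thus holds exactly when $\epsilon\gtrsim(\rho\sigma d)^2$, and it needs no definiteness assumption. For fixed $\sigma$ and $\epsilon\to0$, the true Hessian rate is $\epsilon^{1/(d+4)}$. The explicit bound in the appendix of Chang and Khanna has an additive term of order $\rho\sigma d$. The correct term is $\rho r_*$, which is at most $\rho\sqrt{\sigma d}$ and vanishes with $\epsilon$.

Positive definiteness does not restore an unconditional $O(\sqrt\epsilon)$ bound. In one dimension, take $g'(0)=0$ and $g''(x)=a^2+(a-\rho|x|)_+>0$. Then $|g'(x)|\le a^2(|x|+1/\rho)$. So $\epsilon=O(a^4)$ as $a\to0$, while $\mathcal E\ge a$.

**Choosing the posterior.** Chang and Khanna suggest that other posteriors could give better alignment. The next result determines how much can be gained.

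**Theorem 3.4 (Optimal posterior).** Let $q\ge2$ be an integer, and replace (H) by the assumption that $\nabla^qg$ is $\rho$-Lipschitz in operator norm. Up to factors depending only on $q$,
$$\inf_\mu\ \sup_{(\mu,\epsilon)\text{-stable}}\|\mathcal E\|\quad\text{equals}\quad\rho^{1/q}(d\epsilon)^{\frac{q-1}{2q}}.$$
The infimum is over all distributions on $\mathbb R^d$. The rate is attained by an equal mixture of the uniform distributions on the spheres of radii $r,2r,\dots,(q-1)r$, where $r=(d\epsilon/\rho^2)^{1/(2q)}$.

Under (H) the optimum is $\rho^{1/2}(d\epsilon)^{1/4}$. In particular, no anisotropic covariance improves on this worst case.

**Finitely many perturbations.** Fix the data and draw independent $\delta_1,\dots,\delta_M\sim N(0,\sigma I)$. The observed stability error of a coreset is
$$\hat\epsilon=\frac1M\sum_{j=1}^M|\nabla g(\delta_j)|^2 .$$
From now on $\rho=0$ is allowed, and $D=\min\{d,\ m\log(en/m)\}$.

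**Theorem 3.5 (Sampled stability).** Suppose $M\ge C\min\{\sqrt n,D\}$. With probability at least $1-\exp(-cM^2/(M+D))$, every coreset of size $m$ satisfying (H) obeys
$$|b|^2+\sigma\operatorname{tr}\mathcal E^2\le C\Big(1+\frac DM\Big)\Big(\hat\epsilon+\frac{\rho^2}{M}\sum_{j=1}^M|\delta_j|^4\Big).$$

**Discussion.** The support and the weights may both be chosen after seeing the perturbations. No bound on individual gradients or Hessians is needed, and (1) turns the conclusion into a bound on the Newton step.

Since $\mathbb E|\delta_j|^4=\sigma^2d(d+2)$, taking $M\gtrsim D$ recovers the population bound $\epsilon+(\rho\sigma d)^2$. A guarantee with a controlled loss already holds at $M\asymp\sqrt n$, however large $d$ is. When selection takes place within a random pool, $n$ is the pool size and $l$ is the pool's loss.

For smaller $M$, a version of the spectral inequality survives outside a few directions.

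**Theorem 3.6 (Any number of samples).** Fix $r>0$, $\beta\in(0,1)$ and a finite family $\mathcal C$ of coresets satisfying (H). Let $k=\lfloor 12\log(|\mathcal C|/\beta)/M\rfloor$. With probability at least $1-\beta$, either $\max_j|\delta_j|\ge r$, or every coreset in $\mathcal C$ satisfies
$$\sum_{i>k}\big(|\lambda_i|-\rho r\big)_+^2\le\frac{2\hat\epsilon}{\sigma}.$$

Weights obtained by counting cluster members are multiples of $1/n$. There are at most $(en/m)^{2m}$ such coresets of size $m$, so $k=O(m\log(en/m)/M)$ for fixed $\beta$. For one coreset checked on fresh perturbations, $k=0$ as soon as $M>12\log(1/\beta)$.

## 4 Lower Bounds: When Does Posterior Sampling Overfit

The losses below are strongly convex quadratics, so $\rho=0$.

**Theorem 4.1.** Let $m,d\ge2$ and $n\ge2m$.

1. Suppose $M<d$ and $\binom{M+2}2\le m$. There is a dataset such that, for any $M$ perturbations, some coreset of size $m$ has $\hat\epsilon=0$ and $\mathcal E\ne0$.
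2. There is a dataset such that, for each $M\ge1$, with probability at least $3/4$ some coreset of size $m$ has $\mathcal E\neq0$ and
$$\sigma\|\mathcal E\|^2\ge c\Big(1+\frac DM\Big)\hat\epsilon .$$

**Discussion.** The coefficient of $\hat\epsilon$ in Theorem 3.5 is therefore optimal, even for the operator norm. When $m$ is a fixed fraction of $n$ and $d\ge n$, the worst case has three regimes.

| Number of perturbations | Worst-case ratio $\sigma\operatorname{tr}\mathcal E^2/\hat\epsilon$ for quadratic losses |
|---|---|
| $M\le c\sqrt n$ | infinite |
| $C\sqrt n\le M\le n$ | $\Theta(n/M)$ |
| $M\ge n$ | $\Theta(1)$ |

## 5 Future Directions and Limitations

For $m\ll n$, our necessary sample count $\min\{\sqrt m,d\}$ and our sufficient count $\min\{\sqrt n,D\}$ can differ. We also do not claim that the $\rho^2$ term of Theorem 3.5 is optimal. The results describe what a small stability error certifies; they do not show that a particular selection algorithm achieves one. If only some parameters are perturbed, such as the normalization layers, the conclusions concern that block of the gradient and Hessian.

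## A Appendix

### A.1 Related work

**Stability and smoothing.** The stability criterion and its link to curvature are due to Chang and Khanna (2025). Kiselev and Grabovoy (2026) treat the probing distribution as a design choice in a local quadratic model. The sphere-to-ball identity used below is standard in derivative-free optimization (Flaxman et al., 2005), as are bias bounds for smoothed Hessians (Feng and Wang, 2022). The upper bound in Theorem 3.4 uses Richardson extrapolation, and its exponent is the one familiar from Landau–Kolmogorov inequalities.

**Matrix probing.** For quadratic losses, Theorem 3.5 concerns the conditioning of $A\mapsto AZ$ on a family of matrices, with $Z$ Gaussian. Chiu and Demanet (2011) study this under conditioning assumptions on the basis matrices.

Amsel et al. (2025) learn from an arbitrary $n$-dimensional family using about $\sqrt n$ adaptive products, up to logarithms and an additive error. They also record that $O(n)$ Gaussian products suffice for plain least squares. The $\sqrt n$ scale, the use of both sides of a matrix, and the dense-block and single-row obstructions appear in their work. Our question is how well the plain residual $\hat\epsilon$ controls the error, including between these two scales.

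**Barrier arguments.** Lemma A.2 adapts the barrier method of Batson et al. (2012), in the random form of Srivastava and Vershynin (2013). Its initialization uses a leave-one-out leverage argument as in Cohen et al. (2015).

**Standard facts.** We use the following (see Davidson and Szarek, 2001, for the first two).

- A 1-Lipschitz function of a standard Gaussian vector deviates by more than $t$ from its mean, or from its median, in a given direction with probability at most $e^{-t^2/2}$.
- An $r\times s$ standard Gaussian matrix has norm at most $\sqrt s+\sqrt r+t$. If $r\le s$, its least singular value is at least $\sqrt s-\sqrt r-t$. Each bound fails with probability at most $e^{-t^2/2}$.
- The unit sphere of $\mathbb R^m$ has a $\frac12$-net of size at most $5^m$. The norm of a linear map is at most twice its maximum on this net.

### A.2 Proof of Theorem 3.2

**Part 1.** Write $\delta=R\theta$, with $\theta$ uniform on the unit sphere and independent of $R$. Let $B(r)$ be the average of $\nabla^2g(ry)$ over $y$ in the unit ball. The divergence theorem gives $\mathbb E[\nabla g(r\theta)\theta^\top]=\frac rdB(r)$. The functions $1,\sqrt d\,\theta_1,\dots,\sqrt d\,\theta_d$ are orthonormal, so Bessel's inequality gives
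$$\mathbb E|\nabla g(r\theta)|^2\ge|\mathbb E\nabla g(r\theta)|^2+\frac{r^2}d\|B(r)\|_F^2. \tag{2}$$
By (H), we have $|\mathbb E\nabla g(r\theta)-b|\le\rho r^2/2$ and $\|B(r)-\mathcal E\|\le\rho r$. In an eigenbasis of $\mathcal E$ it follows that $|B(r)_{ii}|\ge(|\lambda_i|-\rho r)_+$. Substitute these bounds into (2) and average over $R$.

**Part 2.** We cut off each eigendirection at its own radius. Work in an eigenbasis of $\mathcal E$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\frac12]$ and $0$ on $[1,\infty)$. For a constant $\kappa$ chosen below, put
$$r_0=\sqrt{\kappa|b|/\rho},\qquad r_i=\kappa|\lambda_i|/\rho,\qquad \chi_i(x)=\chi(|x|/r_i).$$
Omitting terms whose coefficient is zero, define
$$g(x)=\langle b,x\rangle\chi_0(x)+\frac12\sum_{i=1}^d\lambda_ix_i^2\chi_i(x).$$
This function is smooth, and near the origin it equals $\langle b,x\rangle+\frac12x^\top\mathcal Ex$.

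*Smoothness.* Let $v$ be a unit vector and let $\mathbf 1_i$ be the indicator of $|x|\le r_i$. Then $|\partial_v^k\chi_i|\le C_kr_i^{-k}\mathbf 1_i$. The constant does not depend on $d$, since the computation takes place in the span of $x$ and $v$. For $x\neq0$, Leibniz's rule gives
$$|\partial_v^3g|\le\frac{C|b|}{r_0^2}+C\sum_i\frac{|\lambda_i|}{r_i}\Big(v_i^2+\frac{|x_iv_i|}{|x|}+\frac{x_i^2}{|x|^2}\Big)\le\frac{C'\rho}{\kappa}.$$
By polarization, (H) holds when $\kappa$ is a large universal constant.

*Stability.* The part of $\nabla g$ that comes from differentiating $\chi_1,\dots,\chi_d$ has norm at most
$$C\sum_i|\lambda_i|x_i^2\mathbf 1_i/|x|\le C\Big(\sum_i\lambda_i^2x_i^2\mathbf 1_i\Big)^{1/2},$$
by Cauchy–Schwarz. Bounding the other terms directly, we get
$$|\nabla g(x)|^2\le C_1\Big(|b|^2\mathbf 1_0+\sum_i\lambda_i^2x_i^2\mathbf 1_i\Big). \tag{3}$$
Take $C_0=\kappa+\sqrt{C_1}$. If $R\le r_0$, then $C_0|b|-\rho R^2/2\ge\sqrt{C_1}|b|$. If $R\le r_i$, then $C_0|\lambda_i|-\rho R\ge\sqrt{C_1}|\lambda_i|$. Each squared coordinate of $\delta$ has conditional mean $R^2/d$ given $R$. So (3) yields $\mathbb E|\nabla g(\delta)|^2\le\Psi(C_0b,C_0\mathcal E)\le\epsilon$. ∎

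### A.3 Proof of Theorem 3.3

For $0<t\le1$ we have
$$\Pr\big(R\le\tfrac t2\sqrt{\sigma d}\big)\le t^d,\qquad \Pr\big(\tfrac t2\sqrt{\sigma d}\le R\le2t\sqrt{\sigma d}\big)\ge ct^d. \tag{4}$$
The first bound follows from the Chernoff bound $\Pr(R\le a\sqrt{\sigma d})\le(a^2e^{1-a^2})^{d/2}$ for $a\le1$. At $t=1$ the second probability is positive for each $d$ and tends to $1$, so it is at least some $c>0$. Shrinking the annulus by $t$ multiplies its volume by $t^d$ and does not decrease the density.

Now put $t=r_*/\sqrt{\sigma d}$. Then $t^d\rho^2r_*^4\le\epsilon$, with equality if $t<1$.

**Upper bounds.** Let $t'=\min\{1,2t\}$ and $r=t'\sqrt{\sigma d}\le2r_*$. Theorem 3.2 and (4) give
$$(|b|-2\rho r^2)_+^2+\frac{r^2}{4d}\sum_i(|\lambda_i|-2\rho r)_+^2\le\frac{C\epsilon}{(t')^d}.$$
If $t'=1$, then $r^2/d=\sigma$ and the three bounds follow.

Otherwise $r=2r_*$, and the right side is $C2^{-d}\rho^2r_*^4$. Hence $|b|\le C\rho r_*^2$ and
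$$\sum_i(|\lambda_i|-4\rho r_*)_+^2\le Cd\,2^{-d}\rho^2r_*^2\le C\rho^2r_*^2.$$
The three bounds follow again.

**Lower bounds.** Let $u$ be a unit vector. The functions $\sqrt\epsilon\,\langle u,x\rangle$ and $\frac12\sqrt{\epsilon/\sigma}\,\langle u,x\rangle^2$ are stable and give the first term of each bound. For $r=r_*/2$, (4) gives
$$\Psi\big(\tfrac12\rho r^2u,\ \rho rI\big)\le\tfrac54\rho^2r^4\Pr(R\le r)\le t^d\rho^2r_*^4\le\epsilon .$$
Theorem 3.2(2) now gives the second terms.

**Newton steps.** The upper bound is (1). For the lower bound, choose a unit vector $u$ with $|H^{-1}u|=1/\lambda_H$. Choose a symmetric $J$ of norm one and rank at most two with $Jp=|p|u$. A suitable reflection or sign on $\operatorname{span}\{p,u\}$, extended by zero, has these properties.

Let $(b,\mathcal E)$ be attainable. Then $\Psi(|b|u,0)\le\epsilon$. Also $\Psi(0,\frac12\|\mathcal E\|J)\le\epsilon$, because $2(a/2-x)_+^2\le(a-x)_+^2$ for $a,x\ge0$. Thus both $(|b|u/C_0,\,0)$ and $(0,\,\|\mathcal E\|J/(2C_0))$ are attainable. Apply the left inequality of (1) to each and take suprema. ∎

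### A.4 Proof of Theorem 3.4

For the stated mixture, (2) gives $\|B(jr)\|\le\sqrt{(q-1)d\epsilon}/r$ for $1\le j\le q-1$. The derivative of $B$ of order $q-2$ is $\rho$-Lipschitz. Its finite difference of order $q-1$ therefore satisfies
$$\Big\|\sum_{j=0}^{q-1}(-1)^j\binom{q-1}jB(jr)\Big\|\le\rho r^{q-1}.$$
Since $B(0)=\mathcal E$ and $\sqrt{d\epsilon}/r=\rho r^{q-1}$, we obtain $\|\mathcal E\|\le C_q\rho r^{q-1}$. This is the claimed rate.

Conversely, let $\mu$ be arbitrary and keep the same $r$. For a unit vector $u$, put
$$g_u(x)=\tfrac\lambda2\langle u,x\rangle^2\chi(|x|/r),\qquad\lambda=c_q\rho r^{q-1}.$$
By scaling and polarization, $\nabla^qg_u$ is $\rho$-Lipschitz when $c_q$ is small. The calculation behind (3) gives $|\nabla g_u(x)|^2\le C\lambda^2\langle u,x\rangle^2\mathbf 1\{|x|\le r\}$. Averaging over $x\sim\mu$ and uniform $u$ gives at most $C\lambda^2r^2/d$, which is at most $\epsilon$ for small $c_q$. So some $g_u$ is stable, and its Hessian error has norm $\lambda$. ∎

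### A.5 Proof of Theorem 3.5

We first show that the samples control each matrix in an $n$-dimensional space outside a common set of $O(n/M)$ row directions. Symmetry then leaves only a small square block, which further samples control.

Let $V$ be a space of $d\times d$ matrices of dimension at most $n$. Let $Q$ be a positive definite quadratic form on $V$, and let $(A_i)$ be a $Q$-orthonormal basis. For a symmetric matrix $T$ with $\|T\|\le1$ and a vector $y$, define
$$K=\sum_iA_iA_i^\top,\qquad L=\big(\langle TA_i,TA_k\rangle_F\big)_{i,k},\qquad G=\big(\langle A_iy,A_ky\rangle\big)_{i,k}.$$
The matrix $K$ does not depend on the basis, and $\operatorname{tr}L=\operatorname{tr}(TKT)$. Call $(Q,T)$ *admissible* if $\|L\|\le1$ and $\|TKT\|\le1$.

**Lemma A.1.** If $(Q,T)$ is admissible and $y\sim N(0,I)$, then $\mathbb E(I+G)^{-1}\preceq I-L/4$.

*Proof.* Let $G_T=(\langle TA_iy,TA_ky\rangle)_{i,k}$. Then $0\preceq G_T\preceq G$ and $\mathbb EG_T=L$. Fix a coefficient vector $a$ and put $F=\sum_ia_iTA_i$. Using $\mathbb E(y^\top Xy)^2\le(\operatorname{tr}X)^2+2\|X\|_F^2$, we get
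$$\mathbb E\,a^\top G_T^2a=\sum_k\mathbb E(y^\top F^\top TA_ky)^2\le a^\top L^2a+2\operatorname{tr}(F^\top TKTF)\le3a^\top La .$$
For $x\ge0$ we have $\frac1{1+x}\le1-\frac{7x-x^2}{16}$, since this rearranges to $x(x-3)^2\ge0$. Therefore
$$\mathbb E(I+G)^{-1}\preceq\mathbb E(I+G_T)^{-1}\preceq I-\frac{7L-3L}{16}.\qquad∎$$

**Lemma A.2.** Let $y_1,\dots,y_{2s}$ be independent standard Gaussian vectors. There is an orthogonal projection $\Pi$, depending on them, such that with probability at least $1-128n/s^2$ we have $\operatorname{rank}(I-\Pi)\le s/32$ and
$$\frac s{16}\|\Pi A\|_F^2\le\|A\|_F^2+\sum_{j=1}^{2s}|Ay_j|^2\qquad\text{for all }A\in V. \tag{5}$$

*Proof.* We maintain an admissible pair $(Q,\Pi)$ and track the potential
$$\Phi=\operatorname{rank}(I-\Pi)+\operatorname{tr}(\Pi K\Pi).$$

*Initialization.* Let $Q(A)=\|A\|_F^2+\sum_{j\le s}|Ay_j|^2$. Let $\Pi$ project onto the eigenvectors of $K$ with eigenvalue at most $1$. Since $Q\ge\|\cdot\|_F^2$, this pair is admissible, and $\Phi=\operatorname{tr}\min\{K,I\}$.

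To bound $\mathbb E\Phi$, take $T=\max\{K,I\}^{-1/2}$. The pair $(Q,T)$ is also admissible, and it has $\operatorname{tr}L=\Phi$. Lemma A.1 with $y=y_{s+1}$ gives
$$\mathbb E\Phi\le4\,\mathbb E\operatorname{tr}\big(G(I+G)^{-1}\big).$$
The last trace is the trace of the form $|Ay_{s+1}|^2$ relative to $\|A\|_F^2+\sum_{j\le s+1}|Ay_j|^2$. The $s+1$ relative traces of this kind are exchangeable, and their sum is at most $n$. Hence initially $\mathbb E\Phi\le4n/(s+1)$.

*Updates.* Process $y=y_{s+1},\dots,y_{2s}$ in turn. Let $L$ belong to the current pair $(Q,\Pi)$. Let $\nu_i$ be the eigenvalues of the form $\|\Pi A\|_F^2$ relative to $Q(A)+|Ay|^2$. These are the eigenvalues of $L^{1/2}(I+G)^{-1}L^{1/2}\preceq L$. Conditionally on the past, Lemma A.1 gives
$$\mathbb E\sum_i\nu_i\le\operatorname{tr}L-\tfrac14\operatorname{tr}L^2,\qquad\text{while always}\quad\sum_i\nu_i^2\le\operatorname{tr}L^2 .$$
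There are two kinds of step.

- If $\|L\|>\frac12$, the step is *idle*. Replace $Q(A)$ by $Q(A)+|Ay|^2$. The trace of $L$ falls by at least $\frac1{16}$ in conditional expectation.
- If $\|L\|\le\frac12$, the step is *active*. Replace $Q(A)$ by $Q(A)+|Ay|^2-\frac18\|\Pi A\|_F^2$. This form is positive definite. The new eigenvalues of $L$ are $\nu_i/(1-\nu_i/8)\le\nu_i+\nu_i^2/4$, so its trace does not increase in conditional expectation.

In both cases $\|L\|\le1$ afterwards. To finish the step, compute the new $K$ and remove from the range of $\Pi$ all eigenvectors of $\Pi K\Pi$ with eigenvalue above $1$. This restores admissibility. It does not increase $\Phi$, because each removed direction adds $1$ to the first term and takes more than $1$ from the second.

*Conclusion.* The quantity $\Phi+\frac1{16}\#\{\text{idle steps}\}$ is a nonnegative supermartingale. By Markov's inequality, its final value is at most $s/32$ with probability at least $1-128n/s^2$. On that event the rank bound holds and at least $s/2$ steps were active. The projections decrease and the final $Q$ is positive definite, which gives (5). ∎

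**Proposition A.3.** Fix $n$ pairs $(b_i,A_i)$ with $A_i$ symmetric. Let $\mathcal U$ be the set of linear combinations of at most $m$ of them. Let $z_1,\dots,z_M$ be independent standard Gaussian vectors, with $M\ge C\min\{\sqrt n,D\}$. With probability at least $1-\exp(-cM^2/(M+D))$, all $(b,A)\in\mathcal U$ satisfy
$$\mathcal R(b,A):=\sum_{j=1}^M|b+Az_j|^2\ge\frac{cM^2}{M+D}\big(|b|^2+\|A\|_F^2\big). \tag{6}$$

*Proof.* First suppose that $M\ge C\min\{\sqrt n,d\}$.

*Step 1: remove a few rows.* Multiply $Z=[z_1,\dots,z_M]$ on the right by an orthogonal matrix whose first column has all entries $1/\sqrt M$. This gives independent standard Gaussian vectors $y_0,\dots,y_{M-1}$ with
$$\mathcal R=|\sqrt M\,b+Ay_0|^2+\sum_{j=1}^{M-1}|Ay_j|^2 .$$
Put $s=\lfloor(M-1)/3\rfloor$. If $M\ge Cd$, take $\Pi=0$. Otherwise apply Lemma A.2 to the span of the $A_i$. In either case, with probability at least $0.9$, inequality (5) holds and $P=I-\Pi$ has rank at most $s/32$. Condition on values of $y_1,\dots,y_{2s}$ for which this is so.

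Put $A^\circ=A-PAP=\Pi A+PA\Pi$. By symmetry of $A$,
$$\|A^\circ\|_F^2=\|\Pi A\|_F^2+\|\Pi AP\|_F^2\le\frac{32}s\big(\mathcal R+\|A\|_F^2\big). \tag{7}$$

*Step 2: control the remaining block.* Let $Y=[y_{2s+1},\dots,y_{3s}]$. Each of the following events has conditional probability at least $0.9$.

- (a) $\|FPY\|_F\ge\frac12\sqrt s\,\|FP\|_F$ for every matrix $F$.
- (b) $|Py_0|^2\le s$.
- (c) $\|A^\circ[y_0,Y]\|_F\le C\sqrt{s+D}\,\|A^\circ\|_F$ for all $(b,A)\in\mathcal U$.

Event (a) is the least singular value bound on the range of $P$, and (b) follows from Markov's inequality. When $D=d$, event (c) follows from the norm bound for $[y_0,Y]$.

When $D=m\log(en/m)$, the matrices $A^\circ$ lie in $\binom nm$ subspaces of dimension at most $m$. Their unit spheres have $\frac12$-nets of total size at most $e^{3D}$. For a fixed $F$ with $\|F\|_F=1$, the function $\|F[y_0,Y]\|_F$ is 1-Lipschitz and has mean at most $\sqrt{s+1}$. Concentration and a union bound give (c).

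On these three events,
$$\tfrac12\sqrt s\,\|PAP\|_F\le\|AY\|_F+\|A^\circ Y\|_F\le\sqrt{\mathcal R}+C\sqrt{s+D}\,\|A^\circ\|_F,$$
$$\sqrt M\,|b|\le\sqrt{\mathcal R}+\sqrt s\,\|PAP\|_F+C\sqrt{s+D}\,\|A^\circ\|_F .$$
Combining these inequalities with (7), we get
$$|b|^2+\|A\|_F^2\le C'\,\frac{s+D}{s^2}\big(\mathcal R+\|A\|_F^2\big).$$
Since $D\le\min\{n,d\}$, the coefficient on the right is at most $\frac12$ when the constant in the hypothesis is large. Absorbing $\|A\|_F^2$ proves (6) with probability at least $0.6$.

*Step 3: raise the probability.* The infimum of $\sqrt{\mathcal R}$ over pairs in $\mathcal U$ with $|b|^2+\|A\|_F^2=1$ is a 1-Lipschitz function of $Z$. By Step 2 its median is at least $cM/\sqrt{M+D}$. Gaussian concentration gives the stated probability after decreasing $c$.

*The remaining case.* Suppose $M\ge Cm\log(en/m)$. Apply the case already proved to each set of $m$ indices, with $n$ replaced by $m$. Each application gives (6) on that subspace and fails with probability at most $e^{-cM}$. There are at most $e^{m\log(en/m)}$ such sets, so a union bound finishes the proof. ∎

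**Proof of Theorem 3.5.** Apply Proposition A.3 with $z_j=\delta_j/\sqrt\sigma$ and
$$b_i=\nabla(l_i-l)(\bar w),\qquad A_i=\sqrt\sigma\,\nabla^2(l_i-l)(\bar w).$$
For every coreset of size $m$, the pair $(b,\sqrt\sigma\,\mathcal E)$ lies in $\mathcal U$. By (H),
$$|b+\mathcal E\delta_j|^2\le2|\nabla g(\delta_j)|^2+\tfrac12\rho^2|\delta_j|^4 .$$
Sum over $j$ and use (6). ∎

### A.6 Proof of Theorem 3.6

Fix a coreset and put $a_i=\sigma(|\lambda_i|-\rho r)_+^2$. We claim that for every $t>0$,
$$\mathbb E\big[e^{-t|\nabla g(\delta)|^2}\mathbf 1\{|\delta|<r\}\big]\le\prod_i(1+2ta_i)^{-1/2}. \tag{8}$$

In an eigenbasis of $\mathcal E$, write $\delta=\sqrt\sigma(y,y')$, where $y$ contains the coordinates with $a_i>0$. Fix $y'$. On the convex set of $y$ with $|\delta|<r$, define
$$F_i(y)=\sqrt{2t}\,\operatorname{sign}(\lambda_i)\,\partial_ig(\delta)$$
for those coordinates. By (H), the symmetric part of the Jacobian of $F$ dominates $S=\operatorname{diag}(\sqrt{2ta_i})$. Consider the map
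$$\tau(y)=(I+S^2)^{-1/2}S\,\big(S^{-1}y+F(y)\big).$$
It has three properties.

- It is injective, because $S^{-1}y+F(y)$ is strictly monotone.
- Its Jacobian determinant is at least $\det(I+S^2)^{1/2}$. Here we use the Ostrowski–Taussky inequality: $\det(X+N)\ge\det X$ for $X\succ0$ and skew-symmetric $N$.
- It satisfies $|\tau(y)|^2\le|y|^2+|F(y)|^2\le|y|^2+2t|\nabla g(\delta)|^2$, by Cauchy–Schwarz in each coordinate.

Changing variables from $y$ to $\tau(y)$, and then averaging over $y'$, proves (8).

The theorem is trivial for this coreset unless $k<d$ and $a_{k+1}>0$. In that case take $t=1/(2a_{k+1})$. Multiply (8) over the $M$ samples and apply Markov's inequality. Except with probability $\beta/|\mathcal C|$, either some $|\delta_j|\ge r$ or
$$\hat\epsilon\ge a_{k+1}\Big(\sum_i\log\Big(1+\frac{a_i}{a_{k+1}}\Big)-\frac{2\log(|\mathcal C|/\beta)}M\Big).$$
The subtracted term is less than $(k+1)/6$, and $\log(1+x)\ge\min\{x,1\}\log2$. The right side is therefore at least
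$$\log2\sum_{i>k}a_i+a_{k+1}\Big(k\log2-\frac{k+1}6\Big)\ge\Big(\log 2-\frac16\Big)\sum_{i>k}a_i\ge\frac12\sum_{i>k}a_i.$$
A union bound over $\mathcal C$ completes the proof. ∎

### A.7 Proof of Theorem 4.1

Given symmetric matrices $A_1,\dots,A_n$ that sum to zero, take
$$l_i(\bar w+x)=\tfrac12x^\top(\Lambda I+A_i)x,\qquad\Lambda=1+\max_i\|A_i\|.$$
These losses are strongly convex. Every coreset has $b=0$ and $\mathcal E=\sum_i\gamma_iA_i$. Shorter lists of matrices are padded with zeros.

**Part 1.** Use a basis of the symmetric matrices supported on the first $M+1$ coordinates, together with its negatives. This requires at most $2m\le n$ matrices. Given any $M$ perturbations, some nonzero $v$ supported on those coordinates is orthogonal to all of them. Expand $vv^\top$ in the basis, absorb the signs, and normalize the coefficients. The result is a coreset of size $m$ whose $\mathcal E$ is a positive multiple of $vv^\top$. It has $\hat\epsilon=0$.

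**Part 2.** Put
$$k=\min\{m,d\}-1,\qquad h=\min\big\{\lfloor\log_2(n/m)\rfloor,\ \lfloor(d-1)/k\rfloor\big\}\ge1,\qquad N=kh .$$
If the first entry attains the minimum defining $h$, then $N\ge c\min\{m,d\}\log(en/m)$. If the second does, then $N\ge(d-1)/2$. In both cases $N\ge cD$.

Let $u$ be a coordinate vector, and split $N$ other coordinates into $k$ blocks of size $h$. Use the matrices $\pm uu^\top$ and all matrices $uv^\top+vu^\top$, where $v$ has entries $\pm1$ on one block and is zero elsewhere. They sum to zero, and there are $2+k2^h\le2+(m-1)n/m\le n$ of them.

Write $z_j=\delta_j/\sqrt\sigma$ and $a=(\langle u,z_j\rangle)_j\in\mathbb R^M$. For each of the $N$ coordinates, let $\zeta_i=(z_{j,i})_j\in\mathbb R^M$ and $v_i=\operatorname{sign}\langle\zeta_i,a\rangle$. Decompose
$$\sum_iv_i\zeta_i=\alpha a+\xi,\qquad\xi\perp a .$$
Then $\alpha|a|$ is a sum of $N$ independent absolute values of standard Gaussians. Given $a$, the components of the $\zeta_i$ orthogonal to $a$ are independent of the signs, so $\mathbb E|\xi|^2=N(M-1)$.

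The matrix
$$A=-\alpha uu^\top+uv^\top+vu^\top$$
is a nonnegative combination of $k+1\le m$ data matrices. It is therefore a positive multiple of the Hessian error of a coreset of size $m$. Moreover $Az_j=\xi_ju+a_jv$, so $\sum_j|Az_j|^2=|\xi|^2+N|a|^2$, which has mean at most $2NM$.

Each of the following holds with probability at least $11/12$:
$$\frac1M\sum_j|Az_j|^2\le24N,\qquad|a|^2\le12M,\qquad\alpha|a|\ge cN .$$
The first two follow from Markov's inequality. If the third fails, at least half of the $N$ absolute values are below $2c$, which has probability at most $4c$ by Markov's inequality.

When all three hold,
$$\|A\|^2\ge|Au|^2=N+\alpha^2\ge cN\Big(1+\frac NM\Big)\ge c'\Big(1+\frac DM\Big)\frac1M\sum_j|Az_j|^2 .$$
Rescaling $A$ to $\mathcal E$ and multiplying by $\sigma$ proves the claim. ∎
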